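\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\arsinh}{asinh}
\DeclareMathOperator{\artanh}{atanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the truncation error bound for the double exponential
formula for the matrix logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the error made by truncating the integration interval when the double
  exponential formula is applied to $\log(A)$, where $A\ne I$ has no eigenvalue in
  $(-\infty,0]$.
  Tatsuoka, Sogabe, Miyatake, and Zhang bounded this error in any consistent norm,
  provided that the interval is wide enough.
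  From the bound they derived an interval on which the relative truncation error in the
  2-norm is at most $\epsilon$, for every $\epsilon>0$ below an explicit threshold.
  We give a short proof of both results, under the same assumptions and without series
  expansions.
  Near each endpoint of the original integral, the norm of the integrand is at most the
  reciprocal of an affine function, and the Cauchy--Schwarz inequality then gives a bound
  that is sharper than the original one.
  The argument also justifies the linearized interval used in their algorithms if, in
  addition, $\|A^{-1}\|_2\ge1$ or $\theta\epsilon\le 9/5$, where $\theta>0$ is the chosen
  lower bound on $\|\log(A)\|_2$.
\end{abstract}

\section{Introduction}
Let $A$ be a real or complex $n\times n$ matrix with no eigenvalue in $(-\infty,0]$; this
assumption is in force in the whole paper.
Exactly one solution of $\exp(X)=A$ has its spectrum in the strip
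$|\mathrm{Im}(z)|<\pi$.
It is the principal logarithm $\log(A)$, and it satisfies
\begin{align}\label{eq:rep}
  \log(A)=\int_0^1 G(t)\dd t,\qquad G(t):=(A-I)\bigl[t(A-I)+I\bigr]^{-1};
\end{align}
see \cite[Thms.~1.31 and 11.1]{higham}.
A quadrature formula for \eqref{eq:rep} only requires the solution of independent linear
systems, which is attractive for sparse matrices and for parallel computation.

Tatsuoka, Sogabe, Miyatake, and Zhang \cite{tsmz} evaluated \eqref{eq:rep} by the double
exponential (DE) formula of Takahasi and Mori \cite{tm}.
This formula moves the integral to the real line, which then has to be cut down to an
interval $[l,r]$.
The main result of \cite{tsmz} consists of a bound on the resulting error
\cite[Prop.~2.1]{tsmz} and a rule, derived from it, for choosing $[l,r]$
\cite[Prop.~2.2]{tsmz}.
The proof treats the two tails in separate lemmas.
Each lemma expands the integrand in a Neumann series, integrates term by term, separates
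the leading term, and compares the rest with a geometric series.
For the right tail, the integrals that appear as coefficients need a further estimate.

The same scheme is used for fractional powers in \cite[Lem.~3.1]{tsmkz}, where the use of
the Neumann series is traced to Cardoso \cite[Thm.~2.1]{cardoso}.
Recently, Okayama and Setogawa \cite{os} revisited the method of \cite{tsmz}.
They quote its interval rule, and for their own method they bound the tails of the
trapezoidal sum for Hermitian positive definite matrices by diagonalization
\cite[Lem.~3.1]{os}.
That reduction is not available for general matrices and norms.
In that generality, we know of no earlier proof of the two propositions other than the one
in \cite{tsmz}.

In this paper, we prove both propositions under their original assumptions.
We take norms in the linear equation satisfied by $G(t)$, and we integrate over both tails
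with one scalar inequality.
Both tools are classical.
The first is the usual rearrangement argument for the perturbation bound
$\|(I-X)^{-1}\|_2\le 1/(1-\|X\|_2)$, valid for $\|X\|_2<1$; cf.\ \cite[Sect.~5.8]{hj}.
The second is the inequality between the geometric and logarithmic means (see, e.g.,
\cite{carlson}), whose well-known Cauchy--Schwarz proof we include.
Our contribution is the observation that they yield a bound from which the constants of
\cite{tsmz} follow in one line.
The only result on matrix functions that we use is \eqref{eq:rep}.

The paper proceeds as follows:
Subsections 2.1 and 2.2 contain the complete proof;
Subsection 2.3 adds an application to the algorithms of \cite{tsmz};
Section 3 gives a summary.

\textbf{Notation:}
We write $\|\cdot\|$ for any consistent matrix norm, that is, a norm with
$\|XY\|\le\|X\|\|Y\|$, and $\|\cdot\|_2$ for the 2-norm.
We do not assume $\|I\|=1$, so the Frobenius norm is allowed.
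For the norm in use, we put
\[
  \alpha:=\|A-I\|,\qquad \beta:=\|A^{-1}\|,\qquad\text{and}\qquad
  \varphi(s):=-\log(s)+\frac{1-s}{2s}\quad(s>0).
\]

\section{Error analysis of the DE formula for $\log(A)$}
The DE transformation in \cite{tsmz} is $t=\psi(x):=[1+\tanh(\sinh(x))]/2$.
It is an increasing bijection from $\mathbb{R}$ onto $(0,1)$, with inverse
$\psi^{-1}(t)=\arsinh(\artanh(2t-1))$.
The transformed integrand is $\psi'(x)G(\psi(x))=(A-I)F_{\mathrm{DE}}(x)$, where
\[
  F_{\mathrm{DE}}(x):=\cosh(x)\sech^2(\sinh(x))
  \bigl[(1+\tanh(\sinh(x)))(A-I)+2I\bigr]^{-1}.
\]
Note that $G$ is continuous on $[0,1]$, because $t(\lambda-1)+1\ne0$ for $t\in[0,1]$ and
$\lambda\notin(-\infty,0]$.
For $l<r$, $a=\psi(l)$, and $b=\psi(r)$, formula \eqref{eq:rep} shows that the truncation
error is
\begin{align}\label{eq:tails}
  E(l,r):=\left\|\log(A)-(A-I)\int_l^rF_{\mathrm{DE}}(x)\dd x\right\|
  =\left\|\int_0^aG(t)\dd t+\int_b^1G(t)\dd t\right\|.
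\end{align}

\subsection{Bounding the truncation error}
The following lemma will be applied to both integrals on the right of \eqref{eq:tails}.

\begin{lem}\label{lem:cs}
  Let $p$ be a positive affine function on $[u,v]\subset[0,1]$, and suppose that
  $p(t)\|G(t)\|\le c$ on $[u,v]$.
  Then
  \[
    \left\|\int_u^vG(t)\dd t\right\|\le\frac{c\,(v-u)}{\sqrt{p(u)p(v)}}.
  \]
\end{lem}
\begin{proof}
  The left-hand side is at most $c\int_u^v p(t)^{-1}\dd t$, and by the Cauchy--Schwarz
  inequality,
  \[
    \left(\int_u^v\frac{\mathrm{d}t}{p(t)}\right)^2
    \le(v-u)\int_u^v\frac{\mathrm{d}t}{p(t)^2}=\frac{(v-u)^2}{p(u)p(v)}.\qedhere
  \]
\end{proof}

We can now estimate the error.
The assumptions below and the last expression in \eqref{eq:main} are those of
\cite[Prop.~2.1]{tsmz}.

\begin{prop}\label{prop:bound}
  Let $A\ne I$, $l<r$, $a=\psi(l)$, and $b=\psi(r)$.
  If $a\le1/(2\alpha)$ and $b\ge2\beta/(2\beta+1)$, then
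  \begin{align}\label{eq:main}
    E(l,r)\le\sqrt2\,a\alpha+\sqrt{\frac2b}\,(1-b)\alpha\beta
    \le\frac32a\alpha+\left(-\log(b)+\frac{1-b}{2b}\right)\alpha\beta.
  \end{align}
\end{prop}
\begin{proof}
  The matrix $G=G(t)$ satisfies $[t(A-I)+I]G=A-I$.
  This equation and its product with $A^{-1}$ read
  \begin{align}\label{eq:id}
    G=(A-I)-t(A-I)G,\qquad tG=A^{-1}(A-I)-(1-t)A^{-1}G.
  \end{align}
  Taking norms and collecting the terms in $\|G\|$, we obtain
  \[
    (1-\alpha t)\|G\|\le\alpha,\qquad \bigl(t-\beta(1-t)\bigr)\|G\|\le\alpha\beta
    \qquad(0\le t\le1).
  \]
  The factor $1-\alpha t$ equals $1$ at $t=0$ and, by assumption, is at least $1/2$ at
  $t=a$.
  The factor $t-\beta(1-t)$ equals $1$ at $t=1$ and is at least $b/2$ at $t=b$, since the
  assumption on $b$ means $\beta(1-b)\le b/2$.
  Hence Lemma~\ref{lem:cs} gives
  \begin{align}\label{eq:two}
    \left\|\int_0^aG(t)\dd t\right\|\le\sqrt2\,a\alpha,\qquad
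    \left\|\int_b^1G(t)\dd t\right\|\le\sqrt{\frac2b}\,(1-b)\alpha\beta.
  \end{align}
  By \eqref{eq:tails}, this proves the first inequality in \eqref{eq:main}.
  The second follows from $\sqrt2\le3/2$, the arithmetic--geometric mean inequality
  $\sqrt{2/b}\le1+1/(2b)$, and $1-b\le-\log(b)$.
\end{proof}

Bounding each tail by its length times the maximum of $\|G\|$ would not suffice.
For the scalar $A=1/4$ and $a=1/(2\alpha)=2/3$ we have $|G(a)|=2\alpha$, so that estimate
gives the constant $2$ instead of $3/2$.

\subsection{Choosing the finite interval}
Giving half of the tolerance to each tail leads to the rule of \cite[Prop.~2.2]{tsmz}.
This last step is the same as in \cite{tsmz}.
From now on, $\alpha$, $\beta$, and $E$ refer to the 2-norm.

\begin{prop}\label{prop:rule}
  Let $A\ne I$, $0<\theta\le\|\log(A)\|_2$, and
  \begin{align}\label{eq:eps}
    0<\epsilon<\frac{3\alpha\beta}{\theta(1+\beta)}.
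  \end{align}
  Let $s>0$ solve $\varphi(s)\alpha\beta=\theta\epsilon/2$, and put
  \begin{align}\label{eq:ab}
    a:=\min\left\{\frac{\theta\epsilon}{3\alpha},\frac1{2\alpha}\right\},\qquad
    b:=\max\left\{s,\frac{2\beta}{2\beta+1}\right\},\qquad
    l:=\psi^{-1}(a),\qquad r:=\psi^{-1}(b).
  \end{align}
  Then $l$ and $r$ are finite, $l<r$, and $E(l,r)/\|\log(A)\|_2\le\epsilon$.
\end{prop}
\begin{proof}
  The function $\varphi$ is continuous and strictly decreasing, with $\varphi(0+)=\infty$
  and $\varphi(1)=0$.
  Thus $s$ exists, is unique, and lies in $(0,1)$.
  By \eqref{eq:eps},
  \begin{align}\label{eq:order}
    0<a<\frac{\beta}{\beta+1}<\frac{2\beta}{2\beta+1}\le b<1,
  \end{align}
  so $l$ and $r$ are finite and $l<r$.
  Proposition~\ref{prop:bound} applies, and since $\varphi(b)\le\varphi(s)$, it gives
  \[
    E(l,r)\le\frac32a\alpha+\varphi(s)\alpha\beta
    \le\frac{\theta\epsilon}2+\frac{\theta\epsilon}2\le\epsilon\|\log(A)\|_2.\qedhere
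  \]
\end{proof}

\subsection{The interval used in the algorithms}
The algorithms of \cite{tsmz} do not solve the equation for $s$.
They replace $\varphi(s)$ by its linearization $3(1-s)/2$, which leads to
\[
  \tilde s:=1-\frac{\theta\epsilon}{3\alpha\beta},
\]
and the tolerance is then only claimed to be met approximately.
Okayama and Setogawa \cite[Rem.~2.1]{os} point out that the proof in \cite{tsmz} does not
cover $\tilde s$, because $\varphi(s)>3(1-s)/2$ for $0<s<1$.
They change the denominator $3$ to $4$, using $\varphi(b)\le2(1-b)$ for $2/3\le b\le1$.
Our sharper estimates show that $\tilde s$ can be kept under a mild condition.

\begin{prop}\label{prop:linear}
  In Proposition~\ref{prop:rule}, replace $s$ by $\tilde s$ in \eqref{eq:ab}.
  The conclusion remains true if $\theta\epsilon\le9/5$ or $b\ge2/3$.
  The latter condition holds whenever $\|A^{-1}\|_2\ge1$.
\end{prop}
\begin{proof}
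  Since $\tilde s<1$, the inequalities \eqref{eq:order} still hold.
  They give $l<r$, and also $b\ge2/3$ when $\beta\ge1$.
  Put $\delta:=\theta\epsilon/3$.
  Then $a\alpha=\min\{\delta,1/2\}$ and $(1-b)\alpha\beta\le\delta$, and it suffices to
  show $E(l,r)\le3\delta$.

  Suppose first that $\delta\le3/5$.
  Adding $(1-t)G$ to both sides of the second identity in \eqref{eq:id} gives
  \[
    G=A^{-1}(A-I)+(1-t)A^{-1}(A-I)G,\qquad\text{so}\qquad
    \bigl(1-\alpha\beta(1-t)\bigr)\|G\|_2\le\alpha\beta.
  \]
  The affine factor equals $1$ at $t=1$ and is at least $2/5$ at $t=b$.
  Using Lemma~\ref{lem:cs} for the right tail and \eqref{eq:two} for the left tail, we get
  $E(l,r)\le(\sqrt2+\sqrt{5/2})\,\delta<3\delta$.

  If $\delta>3/5$, then $b\ge2/3$ by assumption, and the first inequality in
  \eqref{eq:main} gives
  \[
    E(l,r)\le\frac{\sqrt2}{2}+\sqrt3\,\delta<\frac34+\frac74\delta<3\delta.\qedhere
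  \]
\end{proof}

Some condition beyond \eqref{eq:eps} is necessary.
Take the scalar $A=100$, $\theta=\log(100)$, and $\epsilon=2.871/\theta$.
Then \eqref{eq:eps} holds and $b=\tilde s=1/30$.
Both tails are positive, and the right one alone equals $\log(100/4.3)>3$, which exceeds
$\epsilon|\log(A)|=2.871$.

\section{Conclusion}
We reproved the truncation error bound and the interval rule of \cite{tsmz} under their
original assumptions.
The two Neumann series and their termwise estimates were replaced by the identities
\eqref{eq:id} and a one-line lemma that serves for both tails.
The resulting bound is sharper than the original one.
The same argument shows that, for tolerances satisfying \eqref{eq:eps}, the linearized
interval is valid when $\theta\epsilon\le9/5$ or $\|A^{-1}\|_2\ge1$.
As in \cite{tsmz}, these results concern the interval truncation only; the discretization
error of the trapezoidal rule has to be controlled separately.

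\end{document}
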